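# Exploration Quotas Can Drive the Price of Reliable Inference to Its Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Rontogiannis, Artola Velasco and Gomez Rodriguez recently proposed a platform that buys language model inference through repeated reverse second-price auctions, while guaranteeing each eligible provider order $t^\alpha$ of the first $t$ queries. If providers bid their cost estimates, the average payment converges to the second-lowest cost among qualified providers, with the best bound at $\alpha=2/3$. However, exact equilibria under a known horizon were left open. In this work, we determine the limiting price in the unique undominated equilibrium for two providers who always meet the quality threshold and have known, distinct mean costs below the payment cap. There is a sharp threshold. The average payment converges to the second-lowest cost if $\alpha\le 1/3$, and to the payment cap if $\alpha>1/3$, however small the costs are. For $\alpha>2/3$ and almost all horizons, we also prove convergence to the cap with any fixed number of always-qualified providers who learn their costs privately, provided that selections are public and one provider has a large enough cost advantage.

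## 1 Introduction

A platform that routes queries to competing model providers must learn which of them are good enough, and the providers must learn what the queries cost. Rontogiannis et al. (2026) address both problems with a reverse second-price auction and an exploration quota. Whenever an eligible provider has served fewer than $k(t/N)^\alpha$ queries by time $t$, it receives a query without an auction and is paid the cap $c_{\max}$. They show that bidding one's cost estimate is optimal in the worst case over the horizon $T$. Under these bids, the average payment converges to the second-lowest mean cost among qualified providers. Their bound is best at $\alpha=2/3$, and their experiments use $\alpha=3/4$.

However, when providers know $T$, these bids are only an approximate equilibrium. The authors ask which profiles are exact equilibria, and whether similar guarantees on selection and payment hold under them. To see why the payment may change, consider providers with costs $0.1$ and $0.2$ and a cap of $1$. The costlier provider will be topped up to its quota at price $1$. Each auction it wins counts toward that quota and cancels one top-up, so it has no reason to win at any price below $1$. Its own stake is only $O(T^\alpha)$, which an approximate equilibrium ignores. Yet its bid sets the price of almost all $T$ queries.

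In this work, we determine when this effect prevails. The costlier provider could also win enough auctions to leave the quota behind, and the cheaper provider could lose on purpose. We study the equilibrium that accounts for all such strategies, using the standard dominance refinement for sequential second-price auctions. Throughout, providers know $T$ and always meet the quality threshold.

- For two providers with known mean costs $c_1<c_2<c_{\max}$, the cheaper one serves almost every query. The average payment tends to $c_2$ if $\alpha\le1/3$ and to $c_{\max}$ if $\alpha>1/3$ (Theorem 3).
- Among exponents that keep this equilibrium competitive, the best payment rate that can be guaranteed under cost-estimate bidding is $T^{-1/6}\sqrt{\ln T}$, compared with $T^{-1/3}\sqrt{\ln T}$ at $\alpha=2/3$ (Corollary 4).
- For $\alpha>2/3$, public selections and almost all horizons, we give a class of markets with any fixed number of providers and private cost learning in which the expected average payment tends to $c_{\max}$ (Theorem 5).

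**Further related work.** Our analysis builds on two-bidder sequential auctions. The equilibrium selection is that of Gale and Stegeman (2001), and Lemma 8 adapts their declining-price property. Lemma 10 uses the greedy utility and threshold price studied by Ahunbay et al. (2020). These works have no quota, whereas our threshold comes from the interaction between the quota, the confidence bonus and the bounded bid range. With three or more bidders, externalities appear and prices need not be monotone (Paes Leme et al., 2012; Narayan et al., 2019). Opportunity costs of winning are familiar from dynamic procurement (Jofre-Bonet and Pesendorfer, 2003), and Bergemann and Välimäki (1996) use a related refinement for sellers facing a buyer who learns.

Our work also relates to bandits with strategic arms. Babaioff et al. (2009) and Devanur and Kakade (2009) quantify the cost of exact truthfulness. Chen et al. (2026) prove a tradeoff between regret and incentives in procurement, for bids that stay fixed over time. Braverman et al. (2019) construct approximate equilibria in which arms tacitly collude by sharing the market. In contrast, our high-price equilibrium is exact, and one provider serves almost the whole market. The closest result is in Appendix H of Rontogiannis et al. (2026), which gives a deviation with constant gain and bounds all gains by $o(T)$ with high probability.

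## 2 A Procurement Platform with Exploration Quotas

In this section, we recall the platform, normalizing $c_{\max}=1$. There are $N\ge2$ providers and $T$ queries. Provider $i$ draws cost–score pairs independently from a distribution $\theta_i$, with costs in $[0,1]$ and mean cost $c_i$. We assume that every score meets the quality threshold, so the platform's quality filter never removes a provider.

Let $m_i$ be the number of queries provider $i$ has served before the current step. For fixed $k>0$ and $\alpha,\delta\in(0,1)$, define
$$
g(t)=k(t/N)^\alpha,\qquad G_t=\lceil g(t)\rceil,\qquad \beta(m)=\sqrt{\frac1{2m}\ln\frac{2\pi^2Nm^2}{3\delta}}.
$$
In the first $N$ steps, each provider serves one query and is paid $1$. At each later step $t$, the selected provider $I_t$ and the payment $\pi_t$ are determined as follows.

- **Exploration.** If some provider has $m_i<G_t$, one such provider is selected uniformly at random and paid $1$.
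- **Auction.** Otherwise, given bids $b_i\in[0,1]$, a provider $i$ with the lowest adjusted bid $b_i-\beta(m_i)$ is selected. It is paid $\min\{1,P_i\}$, where its critical payment is
$$
P_i=\beta(m_i)+\min_{j\ne i}\bigl(b_j-\beta(m_j)\bigr).
$$

In particular, a winner is paid at least its bid. We implement random tie-breaking by drawing and publishing a priority order for each step in advance. All results hold for every draw. Asymptotic statements let $T\to\infty$ with the other parameters fixed.

Theorem 4 of Rontogiannis et al. (2026) shows that, if providers bid the empirical means of their costs, then with probability at least $1-\delta$,
$$
\frac1T\sum_{t=1}^T|\pi_t-c_{(2)}|=O\bigl(T^{-(1-\alpha)}+T^{-\alpha/2}\sqrt{\ln T}\bigr),\tag{1}
$$
where $c_{(2)}$ is the second-lowest mean cost.

## 3 Bidding Under a Known Horizon

In this section, we define the equilibrium and identify the incentive created by the quota. Providers know $T$ and maximize expected total profit. A history lists the past selections, costs and scores. We consider all histories in which exploration follows the platform's rule, with arbitrary auction winners. Each provider bases its bids on the past selections and on its own costs and scores. With two providers, its own selections reveal those of its rival, so this is the original information structure.

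Second-price auctions have many Nash equilibria because a loser can change its bid without changing its profit. We therefore need a refinement. Fix a strategy profile and a history $h$ at which an auction takes place. Let $U_i(h,j)$ be provider $i$'s expected remaining profit, excluding the current payment, if $j$ wins and the profile is followed afterward. Then
$$
r_{ij}(h)=U_i(h,j)-U_i(h,i)
$$
is the payment at which $i$ is indifferent between winning and losing to $j$.

**Definition.** An *undominated equilibrium* is a pure Nash equilibrium that satisfies the following at every auction and for every observation of every provider $i$.

- **(U1)** If $r_{ij}(h)$ has the same value $r$ for all $j\ne i$ and all $h$ compatible with the observation, then $i$ bids $\min\{1,\max\{0,r\}\}$.
- **(U2)** With the rest of the profile fixed, no other current bid is at least as good at every compatible history and strictly better at one.

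The bid in (U1) is optimal for every value of the critical payment. Any other bid is strictly worse when the critical payment lies between the two. This is the comparison in Theorem 2(iii) of Rontogiannis et al. (2026), applied to total profit.

By the *known-cost duopoly*, we mean the case $N=2$ with commonly known distributions whose mean costs satisfy $0\le c_1<c_2<1$. Its state is $s=(m_1,m_2)$, which becomes $s+e_i$ when $i$ is selected.

**Proposition 1.** *The known-cost duopoly has a unique undominated equilibrium. Its strategies are optimal after every history, and the remaining profits $V_i(s)$ depend only on the state. With $j\ne i$, provider $i$ bids*
$$
r_i(s)=c_i+V_i(s+e_j)-V_i(s+e_i),\tag{2}
$$
*truncated to $[0,1]$.*

All proofs are in Appendix A. The next proposition makes the example from the introduction exact.

**Proposition 2.** *In the known-cost duopoly, there is a constant $t_0$, independent of $T$, with the following property. Consider an auction after step $t_0$. Suppose that, if provider 2 won it, equilibrium play would select provider 2 in some later exploration step. Then provider 2 bids $1$.*

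In words, the costlier provider bids below the cap only if winning would end its exploration for good. The price therefore depends on when it chooses to leave the quota.

## 4 Finding the Threshold for Competitive Prices

In this section, we determine the limiting price in the known-cost duopoly for every exploration exponent.

**Theorem 3.** *In the undominated equilibrium of the known-cost duopoly, provider 2 serves $O\bigl(T^\alpha+T^{2/3}(\ln T)^{1/3}\bigr)$ queries. Moreover:*

*i) if $\alpha>1/3$, then*
$$
\frac1T\sum_{t=1}^T(1-\pi_t)=O\Bigl(T^{-\min\{\alpha-1/3,\ \alpha/2,\ 1-\alpha\}}(\ln T)^{2/3}\Bigr);
$$

*ii) if $\alpha\le1/3$, then*
$$
\frac1T\sum_{t=1}^T|\pi_t-c_2|\longrightarrow0.
$$

*These bounds hold for every realization of the platform's random choices.*

In the above theorem, the threshold compares two amounts. Leaving the quota early costs provider 2 order $T^\alpha$ in top-ups. Once it has left, provider 1 prefers to lose some auctions, because this shrinks the bonus $\beta(m_2)$ and raises later payments. The benefit of one loss is about $T|\beta'(m_2)|$, so provider 1 concedes order $T^{2/3}(\ln T)^{1/3}$ queries. On these, provider 2 earns order $T^{1/3}(\ln T)^{2/3}$. This reward exceeds the forgone top-ups exactly when $\alpha\le1/3$.

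At $\alpha=2/3$, the three exponents in claim i) all equal $1/3$. The payment then approaches the cap at the same polynomial rate at which Eq. (1) has it approach $c_2$. The ratio between the two limits is $1/c_2$, which can be arbitrarily large. Since provider 1 serves almost every query in both regimes, the limiting market shares do not reveal the failure.

The threshold also limits what can be gained by tuning $\alpha$.

**Corollary 4.** *Consider the known-cost duopoly with deterministic costs. If $\alpha$ is such that the equilibrium average payment tends to $c_2$, then under cost-estimate bidding*
$$
\frac1T\sum_{t=1}^T|\pi_t-c_2|=\Omega\bigl(T^{-1/6}\sqrt{\ln T}\bigr).
$$
*The bound in Eq. (1) matches this order at $\alpha=1/3$.*

## 5 Many Providers Who Learn Their Costs

In this section, we show that the high price can survive both additional competitors and private learning.

**Theorem 5.** *Let $N\ge2$ and $\alpha>2/3$. Suppose that $\theta_1,\dots,\theta_N$ are unknown and drawn independently from commonly known priors, and that costs and scores lie in a fixed finite set. Suppose also that, almost surely,*
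$$
c_1\le u,\qquad \ell\le c_j\le w\quad(j\ge2),\qquad\text{where }\ \frac{1+u}2<\ell\le w<1.
$$
*Then, for every sufficiently large $T$ with $G_{T-N+2}=G_T$, an undominated equilibrium exists. In every such equilibrium, each provider $j\ge2$ bids $1$ until it has served $G_T$ queries, and*
$$
\mathbb E\Bigl[\frac1T\sum_{t=1}^T(1-\pi_t)\Bigr]=O\bigl(T^{-(1-\alpha)}\bigr).
$$

In the above theorem, the condition on $T$ leaves time to complete the last top-ups. It excludes a set of horizons of density zero, and none when $N=2$. For example, the theorem covers ten providers with $\alpha=3/4$, one with mean cost at most $0.1$ and nine with mean costs in $[0.6,0.7]$. The competitive price is at most $0.7$, while the equilibrium price tends to $1$. Each of the nine rivals bids using only its own history.

## 6 Discussion and Limitations

In this section, we state the scope of the results and their implication for design.

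**Equilibrium selection.** Our theorems concern undominated equilibria. They do not exclude other Nash equilibria with competitive prices. They are also consistent with the theorems of Rontogiannis et al. (2026), whose worst-case criterion treats the current query as the last and so gives future top-ups no value.

**Scope.** The threshold $1/3$ is proved for two providers with known mean costs. We do not know whether it persists with more providers or with learning. Theorem 5 needs $\alpha>2/3$ and a cost gap, and for $N\ge3$ it needs the platform to announce its selections. We do not treat providers who may fail the quality filter. Our results are asymptotic and do not predict prices at a particular horizon.

**Design.** The incentive arises because auction wins change later top-ups and bonuses. Suppose that the quota and the bonus counted only initialization and exploration steps. With known mean costs, backward induction would make later profits independent of the current winner, so (U1) would give cost bidding for every $N$ and $\alpha$. This is an instance of the separation of exploration from bidding in Babaioff et al. (2009) and Devanur and Kakade (2009).

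## 7 Conclusions

For two always-qualified providers with known mean costs and a known horizon, we determined which guarantees of the platform survive in its undominated equilibrium. The cheaper provider serves almost every query for every $\alpha$, but the limiting price is competitive if and only if $\alpha\le1/3$. Above this threshold, top-ups on a vanishing fraction of the queries raise the average price to the cap.

## A Proofs

Throughout, $T$ is sufficiently large wherever asymptotics are used, $G=G_T$, and $t_0$ is the constant of Lemma 6. Put $\gamma(m)=\beta(m)-\beta(m+1)$. Differentiation shows that $\beta$ is strictly decreasing on $[1,\infty)$ and eventually convex. Hence $\gamma$ is positive and eventually decreasing, and
$$
\beta(m)\sim\sqrt{\frac{\ln m}m},\qquad \gamma(m)\sim\frac{\sqrt{\ln m}}{2m^{3/2}},\qquad \sum_{v\le m}\beta(v)\sim2\sqrt{m\ln m}.\tag{3}
$$
In particular, $\sum_{t\le T}\beta(G_t)=O(T^{1-\alpha/2}\sqrt{\ln T})$.

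For the known-cost duopoly, write
$$
s=(x,y)=(m_1,m_2),\qquad \Delta=c_2-c_1,\qquad Y=T^{2/3}(\ln T)^{1/3}.
$$
Except in Section A.1, we consider only states with $t_0\le x+y\le T$. At such a state, the larger count is at least $G_{x+y+1}$ by Lemma 6, so equilibrium play follows a deterministic *path*. We call a state

- *regular* if $\min\{x,y\}\ge G_{x+y}$;
- *free* if $\min\{x,y\}\ge G$;
- *sheltered* if its path contains an exploration step that selects provider 2.

By Lemma 6, the state after step $t_0$ is regular. Any auction outcome or exploration step leads from a regular state to a regular state, because the quota grows by at most one per step. Thus every path from a regular state ends in a free state.

### A.1 Proof of Proposition 1

Define $V_i$ on all states with $x,y\ge1$ by backward induction, starting from $V_i=0$ when $x+y=T$. At an exploration step, the platform's rule determines $V_i(s)$. At an auction, later play depends only on the state, so provider $i$'s indifference price is Eq. (2) at every compatible history. Then (U1) determines both bids, and hence $V_i(s)$. This proves uniqueness.

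Each bid is optimal against every rival bid, so (U2) holds. The one-step deviation principle gives optimality after every history. ∎

### A.2 Proof of Proposition 2

Let $s=(x,y)$ be any regular auction state such that $s+e_2$ is sheltered. Choose a state $s'=(x',y')$ on the path from $s+e_2$ at which provider 2 is explored, and put $n=x'+y'$. Then $G_n\le y'<G_{n+1}\le G_n+1$, so $y'=G_n$. Also $y'\ge y+1$. Since payments are at most $1$,
$$
V_2(s+e_2)\le(1-c_2)(y'-y-1)+V_2(s').
$$
Lemma 9, applied to $s+e_1$ and $n$, gives
$$
V_2(s+e_1)\ge(1-c_2)(y'-y)+V_2(s').
$$
By Eq. (2), $r_2(s)\ge1$, so provider 2 bids $1$. ∎

### A.3 Proof of Theorem 3

The state after step $t_0$ is regular, and both its counts are at most $t_0\le G/2$. By Lemma 11(a), provider 2 serves at most $\bar y=O(G+Y)$ queries. This proves the first assertion.

**Claim i).** Set
$$
H=\lceil G/2\rceil,\qquad \Lambda=\sum_{v\le\bar y}\beta(v),\qquad a=\Bigl\lfloor\frac{\Lambda}{1-c_2}\Bigr\rfloor+1.
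$$
By Eq. (3) and $\alpha>1/3$,
$$
a/G=O\bigl(T^{-\alpha/2}\sqrt{\ln T}+T^{1/3-\alpha}(\ln T)^{2/3}\bigr)=o(1).\tag{4}
$$
In particular, $H\le G-a-1$.

*Step 1: every regular state with $x\ge H$ and $y\le G-a$ is sheltered.*

On the path from such a state $s$, provider 2's count is at most $\bar y$ by Lemma 11(a). If provider 1 were explored at step $t$, its count would be below $G_t\le G$. This would give $t\le G+\bar y=o(T)$ and hence $G_t=o(G)$, contradicting $x\ge H$.

So, if $s$ is not sheltered, its path consists only of auctions, and Lemma 8 gives $V_2(s)\le\Lambda$. But Lemma 9 with $n=T$ gives $V_2(s)\ge(1-c_2)a>\Lambda$.

*Step 2: the early states.*

Let $T_1$ be the last step with $G_{T_1}\le G-a-1$. Then $g(T)-g(T_1+1)\le a+1$. Since $g$ is concave and $g'(T)=\alpha g(T)/T$, we have $T-T_1=O(aT/G)$. Define
$$
R=3H+G+(T-T_1)+\sum_{t\le T}\beta(G_t)=o(T).
$$
We show, by backward induction on $x+y$, that every regular state $s$ with $x,y\le H$ is sheltered and satisfies
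$$
V_1(s)\ge(1-c_1)T-R.\tag{5}
$$

Fix such a state. Every regular state $(x',y')$ with $x'+y'>x+y$ and $y'\le\min\{x'+1,G-a\}$ is sheltered. This follows from Step 1 if $x'\ge H$, and from the induction hypothesis otherwise. By Section A.2, provider 2 therefore bids $1$ at every regular auction state with
$$
x'+y'\ge x+y,\qquad y'\le\min\{x',G-a-1\}.
$$

Starting from $s$, let provider 1 bid $0$ through step $T_1$ and $1$ afterward. We check inductively that it wins every auction through step $T_1$. If it has won all those before step $t$, the state $(x',y')$ has $y'=\max\{y,G_{t-1}\}\le G-a-1$. There are two cases.

- If $x'<y'$, the bid $0$ wins because $\beta(x')>\beta(y')$.
- If $x'\ge y'$, provider 2 bids $1$. Since $\beta(y')\le\beta(G_t)<1$, provider 1 wins and is paid at least $1-\beta(G_t)$.

Provider 2 is explored only when $y'<x'$, so at most $H$ of the steps through $T_1$ have $x'<y'$. Thus provider 1 earns at least $1-c_1-\beta(G_t)$ at every step $t\le T$, apart from the following: the at most $2H$ steps before $s$, those $H$ steps, at most $G$ explorations of provider 2, and the last $T-T_1$ steps. Each exception falls short of $1-c_1$ by at most $1$. Since $V_1(s)$ is at least the profit from this deviation, Eq. (5) follows.

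Now suppose that $s$ is not sheltered. If its path has an exploration step, the last one selects provider 1, whose count is then at most $G$. Applying Lemma 8 to the auctions after that step, or to the whole path if there is no such step, gives
$$
V_1(s)\le G+\Delta T+\sum_{m\le T}\beta(m)=\Delta T+o(T).
$$
This contradicts Eq. (5), because $\Delta<1-c_1$. Both bounds are uniform in $s$, so the induction is complete.

*Step 3: payments.*

Let $s$ be the state after step $t_0$. Along its path,
$$
V_1(s)\le(1-c_1)T-\sum_{t>t_0:\,I_t=1}(1-\pi_t).
$$
By Eq. (5), the sum is at most $R$. There are at most $t_0+\bar y$ other steps, so
$$
\sum_{t\le T}(1-\pi_t)\le R+t_0+\bar y.
$$
The stated rate follows from Eq. (4). The term $Y$ is absorbed because $\min\{\alpha/2,1-\alpha\}\le1/3$.

**Claim ii).** Let $(x^*,y^*)$ be the first free state on the equilibrium path. We know that $y^*\le\bar y=o(T)$. If $x^*>G$, Lemma 11(b) gives
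$$
V_2(G,G)-V_2(x^*,G)\le G=O(T^{1/3}).
$$
On the other hand, for fixed $\lambda\in(0,1)$, Lemma 10(c) gives
$$
V_2(G,G)-V_2(\lfloor\lambda T\rfloor,G)\sim K\bigl(1-(1-\lambda)^{1/3}\bigr)T^{1/3}(\ln T)^{2/3}.
$$
Since $V_2(\cdot,G)$ is nonincreasing on free states, $x^*<\lambda T$ for large $T$. As $\lambda$ is arbitrary, $x^*+y^*=o(T)$. By Lemma 10(a), every later payment is within $\beta(G)=o(1)$ of $c_2$. ∎

### A.4 Proof of Corollary 4

Theorem 3 forces $\alpha\le1/3$. Under cost-estimate bidding, $b_i=c_i$. Provider 2 can then win an auction only if $\beta(m_2)\ge\Delta$, so its count never exceeds $G$ for large $T$.

Hence at least $T/2-G$ steps in the second half are auctions won by provider 1 with $m_1\ge T/4$. On each of them,
$$
c_2-\pi_t=\beta(m_2)-\beta(m_1)\ge\beta(G)-\beta(T/4)=\Omega\bigl(T^{-\alpha/2}\sqrt{\ln T}\bigr).
$$
Averaging proves the claim. ∎

### A.5 Proof of Theorem 5

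Let $\hat c_i$ be provider $i$'s posterior mean cost. By independence of the priors, it is also the posterior mean given the full history. Call a provider $j\ge2$ a *rival*, and call it *released* if $m_j\ge G$. By Lemma 6 and the condition on $T$, every provider ends with at least $G$ queries, whoever wins the auctions.

**Equilibrium bids.** We prove by backward induction that, in any undominated equilibrium and at every auction history:

- **(a)** each rival $j$ bids $\hat c_j$ if it is released, and $1$ otherwise;
- **(b)** if some rival is released, provider 1 wins.

Suppose that both statements hold after step $t$. From then on, a rival is paid $1$ whenever it is selected before release, and it is never selected after release. For every $j'\ne j$, we therefore have
$$
U_j(h,j')=(G-m_j)^+(1-\hat c_j),\qquad U_j(h,j)=-\hat c_j+(G-m_j-1)^+(1-\hat c_j).
$$
The difference is $1$ if $m_j<G$ and $\hat c_j$ otherwise. So (U1) gives (a) at step $t$.

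For (b), suppose that a rival is released, so that $t>G>t_0$. At this and every later auction, all bonuses are at most $\eta=\beta(g(G))=o(1)$. An unreleased rival has adjusted bid at least $1-\eta>w$. Hence provider 1's critical payment is
$$
\beta(m_1)+\min_{j\text{ released}}\bigl(\hat c_j-\beta(m_j)\bigr)\in[\ell-\eta,\,w+\eta]\subset(0,1).\tag{6}
$$
Compare the continuation W, in which provider 1 wins at step $t$, with the continuation L, in which it loses. In L, the winner is a released rival $j^*$. Couple the two by giving each provider the same sequence of observations. In both, provider 1 wins all later auctions and each rival receives the same top-ups.

After winning an auction, provider 1 is above its current quota. It also wins an auction between any two blocks of Lemma 6. So it is never explored in W. In L, it is explored at most once, in a block starting at $t+1$. Consequently, the auction steps after $t$ coincide, except that L may replace one auction won by provider 1 with an exploration of provider 1. By Eq. (6), this replacement gains at most $1-\ell+\eta$.

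At each common auction, the rivals' observations coincide, except that $j^*$ has one more in L. Its posterior mean is a martingale, independent of the other rivals' observations, and the minimum in Eq. (6) is concave in it. So the expected minimum in L exceeds that in W by at most $\gamma(G)$. Provider 1's own count is one lower in L, and the resulting differences in its bonus telescope to at most $\eta$.

Finally, provider 1 serves exactly one more query in W, at expected cost at most $u$, and receives at least $\ell-\eta$ at step $t$. Its expected profit in L minus that in W is therefore at most
$$
T\gamma(G)+\eta+(1-\ell+\eta)-(\ell-\eta-u)=1+u-2\ell+o(1)<0.
$$
Here $T\gamma(G)\to0$ because $\alpha>2/3$. Thus winning is strictly better at every compatible history. The bid $0$ wins at all of them by Eq. (6), so (U2) gives (b).

**Existence.** Construct a profile backward in time. The rivals bid as in (a), which is optimal at every history by the calculation above. Provider 1 follows (U1) when its premise holds, and otherwise bids $0$ if some rival is released. These bids are optimal at every compatible history, so (b) is preserved.

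In the remaining case, no rival is released and all rivals bid $1$. Provider 1 then has at most two possible outcomes: winning at a known payment, or losing to a known rival. Let it choose a bid that maximizes its expected remaining profit when the rivals' observations follow their priors. These are the correct beliefs, because the selections so far do not depend on those observations. They give positive probability to every compatible history, so (U2) holds. No provider has a profitable one-step deviation, and the profile is a Nash equilibrium.

**Payments.** Let $t^*$ be the first step with $G_{t^*}=G$. Since $g(T)-g(t^*)<1$, we have $T-t^*=O(T^{1-\alpha})$. Let provider 1 deviate by bidding $0$ for $t_0<t<t^*$ and $1$ otherwise. Inductively, no rival is released before $t^*$, and provider 1 wins every auction in this interval at a payment of at least $1-\beta(G_t)$. There are at most $NG$ exploration steps. So its equilibrium profit is at least $(1-\mathbb E c_1)T-R'$, where
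$$
R'=t_0+NG+(T-t^*+1)+\sum_{t\le T}\beta(G_t)=O(T^\alpha).
$$
By (a) and (b), rivals are always paid $1$ in equilibrium. Provider 1's equilibrium profit is therefore at most $(1-\mathbb Ec_1)T-\mathbb E\sum_t(1-\pi_t)$. Comparing the two bounds proves the theorem. ∎

## B Auxiliary lemmas

### B.1 Exploration steps

Call step $t$ a *rise* if $G_t>G_{t-1}$.

**Lemma 6.** *There is a constant $t_0$, independent of $T$, such that $\beta(G_t)<1$ and $(t-1)/N\ge G_t$ for all $t\ge t_0$, and the following hold for arbitrary auction winners. Step $t_0$ is an auction. Later rises have size one and are at least $2N$ steps apart. Later exploration steps form blocks of at most $N-1$ consecutive steps, each beginning at a rise. A block selects each provider at most once and leaves none below the quota.*

*Proof.* For large $t$, both inequalities hold, and so does $g(t+2N)-g(t)\le1$. This gives the size and spacing of the rises.

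The shortfall $\sum_i(G_t-m_i)^+$ falls by one at every step at which it is positive, and grows by at most $N$ at each rise. It therefore reaches zero by a time independent of the winners and of $T$. At the next rise, each provider is short by at most one, and a provider with the largest count is not short. This shortfall is cleared within $N-1$ steps, before the following rise, and the argument repeats. Take $t_0$ to be the step before a sufficiently late rise. ∎

### B.2 Remaining profits and prices

The remaining lemmas concern the known-cost duopoly. At every nonterminal state, including exploration states, define $r_i(s)$ by Eq. (2) and put
$$
p_i(s)=c_i+V_i(s)-V_i(s+e_i).
$$
This equals the payment if $i$ is selected at $s$, and $r_i(s)$ otherwise.

**Lemma 7.** *Let $s$ be nonterminal and $j\ne i$. Then $r_i(s)\le p_i(s)\le1$, and in particular $V_i(s)\ge V_i(s+e_j)$. If $s+e_j$ is nonterminal, then also $r_i(s)\le p_i(s+e_j)$.*

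*Proof.* We use backward induction. At the last step, $r_i(s)=c_i\le1$. At an earlier step, the induction hypothesis gives $V_i(s+e_i)\ge V_i(s+e_i+e_j)$. Hence
$$
r_i(s)\le c_i+V_i(s+e_j)-V_i(s+e_i+e_j)=p_i(s+e_j)\le1.
$$
So the bid is $\max\{0,r_i(s)\}$. A selected provider is paid either $1$ or an amount between its bid and $1$. This gives $r_i(s)\le p_i(s)\le1$. ∎

**Lemma 8.** *If the path from a state consists only of auctions, every payment on it to a provider with count $m$ is at most $c_2+\beta(m)$.*

*Proof.* Let $\phi(s)$ be the loser's adjusted bid at an auction state $s$. For both providers, the payment rule and Lemma 7 give
$$
\max\{0,p_i(s)\}\le\phi(s)+\beta(m_i).
$$
Suppose that $j$ wins at $s$ and that $s+e_j$ is an auction state. The count of the loser $i$ is unchanged, so
$$
\phi(s)+\beta(m_i)=\max\{0,r_i(s)\}\le\max\{0,p_i(s+e_j)\}\le\phi(s+e_j)+\beta(m_i).
$$
Thus $\phi$ is nondecreasing along the path. At the last step, both providers bid their mean costs, so $\phi\le c_2$ throughout. ∎

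**Lemma 9.** *Let $(x,y)$ be regular, let $x+y\le n\le T$, and put $y'=\max\{y,G_n\}$. Then*
$$
V_2(x,y)\ge(1-c_2)(y'-y)+V_2(n-y',y').
$$

*Proof.* From $(x,y)$, add $e_2$ when provider 2 is explored and $e_1$ otherwise. Rises have size one, so this sequence reaches $(n-y',y')$. Each move of the first kind has $V_2(s)=1-c_2+V_2(s+e_2)$. Each move of the second kind has $V_2(s)\ge V_2(s+e_1)$ by Lemma 7. ∎

### B.3 Competition beyond the quota

**Lemma 10.** *There are constants $C_1,K>0$ such that the following hold on free states.*

*(a) Every payment is within $\beta(G)$ of $c_2$, and provider 2 wins only if $y\le C_1Y$.*

*(b) $V_1(G,G)\ge\Delta T-O(G+Y)$, and $V_1(G,y)\le\Delta(T-y)+O(Y)$ uniformly in $y$.*

*(c) $V_2(x,G)$ is nonincreasing in $x$. If $\alpha\le1/3$ and $x/T\to\lambda\in[0,1)$, then*
$$
V_2(x,G)\sim K(1-\lambda)^{1/3}T^{1/3}(\ln T)^{2/3}.
$$

*Proof.* No exploration follows a free state. Take $T$ so large that $\gamma$ decreases on $[G,\infty)$ and $\beta(G)<\min\{\Delta/2,1-c_2\}$. Put $\kappa_i(m)=c_i-\beta(m)$ and
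$$
F(x,y)=\sum_{m=x}^{T-y-1}\bigl(\kappa_2(y)-\kappa_1(m)\bigr).
$$
This is provider 1's profit from winning every remaining query against the bid $c_2$. At nonterminal free states,
$$
F(x,y)=\kappa_2(y)-\kappa_1(x)+F(x+1,y),\tag{7}
$$
and
$$
D(x,y):=F(x,y+1)-F(x,y)=(T-x-y-1)\gamma(y)-\kappa_2(y)+\kappa_1(T-y-1).
$$
On this domain, $D$ is strictly decreasing in each argument, $D(x+1,y-1)>D(x,y)$, and $D(x,T-x-1)<0$.

For $G\le x<T-G$, let $z(x)$ be the least $y\ge G$ with $D(x,y)\le0$, and set $z(T-G)=G$. The properties of $D$ show that $z(x)$ maximizes $F(x,\cdot)$ and that
$$
z(x)-1\le z(x+1)\le z(x).
$$
For $x<T-G$, define
$$
\psi(x)=\kappa_1(x)+F(x,z(x))-F(x+1,z(x+1)).
$$
Eq. (7) and the maximizing property of $z$ give
$$
\kappa_2(z(x+1))\le\psi(x)\le\kappa_2(z(x)).\tag{8}
$$
So $\psi$ is nonincreasing. Define also
$$
J(x,y)=\sum_{v=y}^{z(x)-1}\bigl(\psi(x)-\kappa_2(v)\bigr),
$$
where an empty sum is zero. Its terms are nonnegative by Eq. (8), so $J$ is nonincreasing in $x$.

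We claim that
$$
V_1(x,y)=F\bigl(x,\max\{y,z(x)\}\bigr),\qquad V_2(x,y)=J(x,y).\tag{9}
$$
Both formulas vanish at terminal states. Assume that they hold at the two successors of $(x,y)$, and put $\rho_i=r_i-\beta(m_i)$.

- If $y\ge z(x)$, then $\rho_2=\kappa_2(y)$ and $\rho_1=\kappa_2(y)+D(x,y)\le\rho_2$.
- If $y<z(x)$, then $y\le z(x+1)$. So $\rho_1=\psi(x)$ and $\rho_2=\psi(x)-J(x,y)+J(x+1,y)\le\rho_1$.

In both cases, $\phi=\max\{\rho_1,\rho_2\}$ lies in $[c_2-\beta(G),c_2]$. Hence $0<\phi+\beta(m_i)<1$ for both providers. Truncating the bids therefore changes neither the winner nor the payment, which is $\phi+\beta(m_i)$ for the winner $i$. In a tie, both providers are indifferent, so the profits do not depend on who wins.

In the first case, provider 1 wins or ties, and Eq. (7) gives $V_1=F(x,y)$ and $V_2=0$. In the second, provider 2 wins or ties, giving $V_1=F(x,z(x))$ and
$$
V_2=\psi(x)-\kappa_2(y)+J(x,y+1)=J(x,y).
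$$
This proves Eq. (9).

*Claim (a).* The range of $\phi$ gives the payment bound. Provider 2 wins only if $D(x,y)\ge0$. This requires $T\gamma(y)\ge\Delta/2$, so $y=O(Y)$ by Eq. (3).

*Claim (b).* Since $T\beta(Y)=O(Y)$,
$$
V_1(G,G)\ge F\bigl(G,\max\{G,\lceil Y\rceil\}\bigr)\ge(T-2G-Y-1)(\Delta-\beta(Y))=\Delta T-O(G+Y).
$$
For the upper bound, $V_1(G,y)$ is a sum of at most $T-y$ terms. The term with index $m$ is at most $\Delta+\beta(m)$, and $\sum_{m\le T}\beta(m)=O(Y)$.

*Claim (c).* Monotonicity follows from Eq. (9). Suppose that $\alpha\le1/3$, so that $G=o(Y)$. For fixed $\xi>0$, Eq. (3) gives
$$
D(x,\lfloor\xi Y\rfloor)\longrightarrow\frac{1-\lambda}{\sqrt6\,\xi^{3/2}}-\Delta.
$$
Hence $z=z(x)\sim\bigl((1-\lambda)/(\sqrt6\Delta)\bigr)^{2/3}Y$. By Eq. (8), $c_2-\psi(x)$ lies between $\beta(z)$ and $\beta(z-1)$. Therefore
$$
J(x,G)=\sum_{v=G}^{z-1}\beta(v)-(z-G)\bigl(c_2-\psi(x)\bigr)\sim\sqrt{z\ln z},
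$$
which has the stated form. ∎

**Lemma 11.** *Let $(x,y)$ be regular with $y\le G$, and let $(x^*,y^*)$ be the first free state on its path.*

*(a) Provider 2's count on the path never exceeds $\bar y=C_2(G+Y)$, where $C_2$ is a constant independent of the state and of $T$.*

*(b) If $x\le G<x^*$, then $y^*=G$ and $V_2(x^*,G)\ge V_2(G,G)-G$.*

*Proof.* Consider a regular state $s$ with $m_i<G=m_j$, and let $s^*$ be the first free state on its path. By bidding $0$, provider $i$ obtains each of the next $G-m_i$ queries, since $j$ is never explored and has the smaller bonus. Comparing this deviation with the path, on which payments are at most $1$, gives
$$
V_i(G,G)-c_i(G-m_i)\le V_i(s)\le(1-c_i)(G-m_i)+V_i(s^*).
$$
Thus
$$
V_i(s^*)\ge V_i(G,G)-G.\tag{10}
$$

For (a), suppose that $y^*>G$. Then $x^*=G$, and the path has visited a state with $m_1<G=m_2$. Eq. (10) with $i=1$ and Lemma 10(b) give $y^*=O(G+Y)$. This bound also holds if $y^*=G$. By Lemma 10(a), provider 2's final count is at most $\max\{y^*,C_1Y+1\}$.

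For (b), the path visits a state with $m_1=G$ that is not free, so $m_2<G$ there and $y^*=G$. Eq. (10) with $i=2$ gives the claim. ∎
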